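\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\pfe}{\omega^2_{\rm pfe}}

\title{Can Noncompliers Replace Pairs of Pairs?\\
Optimal Inference in Matched-Pair Experiments from Pair Labels Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how precisely one can test hypotheses about the local average treatment effect in a matched-pair experiment when the data record who was paired with whom, but not the covariates on which the pairs were formed. The known consistent variance estimators compare neighboring pairs and therefore need those covariates. For bounded outcomes, we derive a variance bound that determines the smallest effect detectable without them, construct a uniformly valid test that attains the bound, and show that no valid test has greater worst-case local power. With perfect compliance, a binary outcome and no other covariates, the bound is the smaller of the two conventional regression variances. With imperfect compliance it can be lower, because pairs in which both units end up with the same treatment carry information about the missing covariates. In one family of examples, an arbitrarily small share of never-takers makes exact inference possible and lowers the bound by a factor arbitrarily close to two, which is the largest factor possible. The gain comes from the exclusion restriction, and it persists where none of the testable implications of that restriction binds. Finally, we show that noisy proxies for the missing covariates can restore exact inference, and that the optimal adjustment for such proxies is generally not a regression on each unit's own covariates.
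\end{abstract}

\section{Introduction}

This paper studies what can be learned about the local average treatment effect from the pair labels of a matched-pair experiment with imperfect compliance. By ``pair labels,'' we mean that the analyst knows which two units form each pair and sees their assignments, take-up decisions, outcomes and perhaps some baseline covariates, but does not see the variables used to form the pairs. This happens when those variables are confidential, when they are dropped from a replication file, or when the pairs were formed by a partner organization.

Our starting point is \cite{BGST}. They show that the robust variance estimator for two-stage least squares is conservative in such experiments, both without pair fixed effects and, after a degrees-of-freedom correction, with them. Neither version is always the smaller. They obtain a consistent estimator by grouping similar pairs into ``pairs of pairs,'' since a single pair never contains two units from the same arm. Their setting has a feature that this argument leaves unused: because of noncompliance, some pairs contain two units with the same \emph{treatment}. Can these pairs do the work of pairs of pairs? More generally, what is the best inference available when pairs of pairs cannot be formed?

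We first answer the general question. The distribution of the data from one pair is a mixture over the hidden covariates, and many mixtures produce the same distribution. We define a variance $\bar\nu^2$ from the mixture with the least treatment effect heterogeneity among those that obey monotonicity and exclusion. We construct a test that is uniformly valid, however weak the instrument, and that has local power at least that of a $t$-test with variance $\bar\nu^2$ wherever the latter is at least one half. We then show that no valid test does better in the worst case. The lower bound is not a consequence of the usual theory for i.i.d.\ data. Pairs formed from an i.i.d.\ sample are less dispersed than i.i.d.\ pairs, and the shortfall in dispersion is exactly the unknown quantity.

Next, we use the bound to answer the question about noncompliers. For a binary outcome with perfect compliance and no covariates, nothing improves on the smaller of the two regression standard errors. Noncompliance changes this. A noncomplier has the same outcome under either assignment, so that outcome can act as a baseline covariate. We give a condition under which noncompliers replace pairs of pairs completely, and a closed-form correction for the case in which they do so only in part. One consequence is that an experiment with a few never-takers can permit more precise inference than the same experiment without them. Another is that the exclusion restriction can improve first-order power at distributions where the inequalities of \cite{BP} and \cite{Kit} are all strict.

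Our analysis builds on the framework of \cite{BRS} and \cite{BGST}. Pairs of pairs go back to \cite{AI}; \cite{dCR} and \cite{BHRST} study further versions, all of which rely on knowing which pairs are similar. \cite{Fog} reduces the paired variance estimator by regressing on observed baseline covariates, for sample and conditional estimands. The efficiency bound of \cite{BLST} treats the matching variables as observed. \cite{JLPZ} and \cite{HTWW} consider the opposite problem, in which the pair labels are missing. The idea of finding the best variance bound compatible with the observable distribution is from the finite-population literature, in particular \cite{AGL} and \cite{HMS}. We also borrow from \cite{KW}, who bound features of a mixing distribution from grouped data, and from \cite{Don}, who studies one-sided inference on semicontinuous functionals. Using one noisy measurement as an instrument for another is familiar from \cite{AK} and \cite{MGT}, and adjustments that use the covariates of both members of a pair appear in \cite{WG}. To our knowledge, the optimality theory for pair labels and the role of noncompliers in it are new.

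Section \ref{sec:setup} gives the setup. Section \ref{sec:main} contains the bound, the test, its optimality and the results on noncompliers. Section \ref{sec:adj} discusses covariate adjustment, Section \ref{sec:ill} works out an example exactly, and Section \ref{sec:recs} draws lessons for practice. Proofs are collected in the Appendix.

\section{Setup and Notation}\label{sec:setup}

Unit $i$ has potential outcomes $Y_i(d)$ indexed by treatment, potential take-up decisions $D_i(a)$ indexed by assignment, recorded covariates $W_i$, and matching covariates $X_i$. Indexing outcomes by treatment alone imposes the exclusion restriction. We call
\[ \xi_i=(Y_i(1),Y_i(0),D_i(1),D_i(0),W_i) \]
the \emph{profile} of the unit. The vectors $(\xi_i,X_i)$, $1\le i\le 2n$, are i.i.d.\ with distribution $Q$. With $C_i=D_i(1)-D_i(0)$, the parameter of interest is the local average treatment effect of \cite{IA}, $\Delta(Q)=E[Y_i(1)-Y_i(0)\mid C_i=1]$. Throughout, we fix $\Delta_0\in(-1,1)$ and $\alpha\in(0,1/2)$ and test $H_0:\Delta(Q)=\Delta_0$ at level $\alpha$.

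\begin{assumption}\label{a:Q}
$\xi_i$ takes values in $\Xi=\mathcal Y^2\times\mathcal C\times\mathcal W$, where $\mathcal Y$ and $\mathcal W$ are known compact sets with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$ and $\mathcal W\subseteq[0,1]^{k_w}$, and $\mathcal C$ is a known subset of $\{(1,0),(0,0),(1,1)\}$ containing $(1,0)$. In addition, $P\{C_i=1\}>0$.
\end{assumption}

The choice of $\mathcal C$ covers perfect compliance and one- and two-sided noncompliance, and excludes defiers. When there are no recorded covariates, $\mathcal W$ is a single point.

\begin{assumption}\label{a:A}
The pairs $\{\pi(2j-1),\pi(2j)\}$, $1\le j\le n$, are a function of $X_1,\dots,X_{2n}$. Given all profiles and matching covariates, one unit of each pair is assigned to treatment by a fair coin, independently across pairs.
\end{assumption}

Under assignment $a$, a unit with profile $\xi_i$ reveals $o_a(\xi_i)=(Y_i(D_i(a)),D_i(a),W_i)$. A pair reveals $O=(Z^1,Z^0)$, where $Z^a=(Y^a,D^a,W^a)$ belongs to the member with assignment $a$. The analyst sees $O_1,\dots,O_n$, the $n$ pairs in uniformly random order, and nothing else. All tests and estimators below are functions of these data.

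We write $P[f]=\int f\,dP$, give all spaces the maximum norm, and let $d(P,P')$ be the supremum of $P[f]-P'[f]$ over 1-Lipschitz $f$. On compact sets $d$ metrizes weak convergence. Let $\Theta$ be the set of distributions on $\Xi$, let $\theta_i\in\Theta$ be the conditional distribution of $\xi_i$ given $X_i$, and let $G$ be the distribution of $\theta_i$. To state uniform results, we let $Q=Q_n$ and $G=G_n$ vary with $n$. Fix constants $1\le L_n\to\infty$ with $L_n=O(\log n)$.

\begin{assumption}\label{a:pairs}
$L_n\rho_n\to0$, where $\rho_n=E\big[\frac1n\sum_{1\le j\le n}d(\theta_{\pi(2j-1)},\theta_{\pi(2j)})\big]$.
\end{assumption}

This holds if the conditional distribution of $\xi_i$ is Lipschitz in $X_i$ and the expected average within-pair distance is $o(1/L_n)$. For bounded $X_i$ of fixed dimension, minimum-distance matching gives a polynomial rate; see \cite{BRS}.

Finally, let $u_a(\xi_i)=Y_i(D_i(a))-\Delta_0D_i(a)$, and define
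\[ \delta=u_1-u_0~,\qquad U^a=Y^a-\Delta_0D^a~,\qquad V=U^1-U^0~. \]
Each of $u_a$, $\delta$, $U^a$ and $V$ is bounded by 2 in absolute value.

\section{Main Results}\label{sec:main}

\subsection{The Variance Bound}

For $\theta\in\Theta$, let $F_\theta$ be the distribution of $(o_1(\xi),o_0(\xi'))$ when $\xi$ and $\xi'$ are independent draws from $\theta$. The distribution of a perfectly matched pair is $F_G=\int F_\theta\,dG(\theta)$. We say that $G$, or $Q$, \emph{generates} $F_G$, and we write $F_n=F_{G_n}$. Define
\[ h(\theta)=\theta[\delta]=F_\theta[V]~,\qquad H(G)=\int h^2\,dG~,\qquad p(F)=F[D^1-D^0]~. \]
If $Q$ generates $F$, then $p(F)=P\{C_i=1\}$ and $F[V]=p(F)(\Delta(Q)-\Delta_0)$. Moreover, $h(\theta_i)$ is the conditional share of compliers times the gap between their conditional average effect and $\Delta_0$. Under the null hypothesis, $H(G)$ therefore measures heterogeneity.

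Under the null hypothesis and their regularity conditions, Theorems 3.1, 3.3 and 3.4 of \cite{BGST} give the limiting variance $\nu^2$ of the Wald estimator, the limit $\omega^2$ of the robust variance estimator, and the limit $\pfe$ of the HC1 estimator with pair fixed effects. In our notation,
\begin{equation}\label{eq:three}
\nu^2=\frac{F[V^2]-\frac12H(G)}{p(F)^2}~,\qquad
\omega^2=\frac{F[V^2]+2\cov_F[U^1,U^0]}{p(F)^2}~,\qquad
\pfe=\frac{F[V^2]}{p(F)^2}~.
\end{equation}
We take \eqref{eq:three} as the definition of these quantities. The only term that is not a function of $F$ is $H(G)$, and this is the term that pairs of pairs estimate. Its smallest value compatible with $F$ is
\[ \Hl(F)=\min\{H(G):F_G=F\}~. \]
The maps $G\mapsto F_G$ and $G\mapsto H(G)$ are continuous on a compact set, so the minimum is attained and $\Hl$ is lower semicontinuous.

Let $\mathcal A$ be the set of measurable functions $\phi$ on $\mathcal W^2$ with $\phi(w,w')=-\phi(w',w)$, viewed as functions $\phi(W^1,W^0)$ of $O$. Let
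\[ R(F)=\min_{\phi\in\mathcal A}F[(V-\phi)^2]~. \]
Since $(W^1,W^0)$ is exchangeable, the minimizer $\phi_F$ is the antisymmetric part of $E_F[V\mid W^1,W^0]$, and $|\phi_F|\le2$. Without recorded covariates, $R(F)=F[V^2]$. Since $F_\theta[V-\phi_F]=h(\theta)$, Jensen's inequality gives
\begin{equation}\label{eq:RH}
R(F_G)\ge H(G)~.
\end{equation}
Let $\mathbf F_0$ be the set of distributions $F=F_G$ with $F[V]=0$, $p(F)>0$ and $R(F)>0$. Our bound is
\begin{equation}\label{eq:bound}
\bar\nu^2(F)=\frac{R(F)-\frac12\Hl(F)}{p(F)^2}~,\qquad F\in\mathbf F_0~.
\end{equation}

\subsection{A Test That Attains the Bound}

Let $\hat F_m$ be the empirical distribution of $O_1,\dots,O_m$, and let $m_n=\lceil n^{1/3}\rceil$. Let $\mathcal A_n$ consist of the $L_n$-Lipschitz members of $\mathcal A$ that are bounded by 2, and let $\hat\phi$ be a measurable minimizer of $\hat F_{m_n}[(V-\phi)^2]$ over this compact set. Define
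\begin{align}
\hat H_n&=\min_G\big\{H(G)+L_n\,d(F_G,\hat F_n)\big\}~,\label{eq:Hhat}\\
\hat s_n^2&=\hat F_n[(V-\hat\phi)^2]-\tfrac12\hat H_n~,\qquad
T_n=\sqrt n\,\hat F_n[V-\hat\phi]/\hat s_n~,\notag
\end{align}
with $T_n=0$ if $\hat s_n^2\le0$. As in \cite{AR}, the statistic imposes the null hypothesis and does not divide by the first stage. We call a sequence of experiments \emph{regular} if it satisfies Assumptions \ref{a:Q}--\ref{a:pairs} and $\liminf_nR(F_n)>0$. The last condition only rules out a degenerate limit; $p(F_n)$ may tend to zero.

\begin{theorem}\label{t:upper}
Consider any regular sequence of experiments.
\begin{enumerate}[\rm(a)]
\item If $\Delta(Q_n)=\Delta_0$ for all $n$, then $\limsup_nP\{T_n>z_{1-\alpha}\}\le\alpha$ and $\limsup_nP\{|T_n|>z_{1-\alpha/2}\}\le\alpha$.
\item If $F_n\to F\in\mathbf F_0$ and $\sqrt n(\Delta(Q_n)-\Delta_0)\to t\ge z_{1-\alpha}\bar\nu(F)$, then
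\[ \liminf_nP\{T_n>z_{1-\alpha}\}\ge\Phi\big(t/\bar\nu(F)-z_{1-\alpha}\big)~. \]
\item If $Q_n=Q$ is fixed and generates $F\in\mathbf F_0$, then
\[ T_n\cd N\left(0,\frac{R(F)-H(G)/2}{R(F)-\Hl(F)/2}\right)~. \]
In particular, the test is asymptotically exact if and only if $H(G)=\Hl(F)$.
\end{enumerate}
\end{theorem}

The penalty in \eqref{eq:Hhat} makes $\hat H_n$ a Lipschitz function of the data distribution. This matters because $\Hl$ can be discontinuous, as Section \ref{sec:ill} shows.

\begin{remark}\label{r:sdp}
If $\Xi$ is finite, then $H(G)=\delta'M\delta$ and $F_G$ are linear in the matrix $M=\int\theta\theta'\,dG$, so \eqref{eq:Hhat} is a linear program over completely positive matrices. We do not claim that it can be solved quickly when $\Xi$ is large. Requiring only that $M$ be positive semidefinite with nonnegative entries summing to one gives a semidefinite program. Its value is at most $\hat H_n$, so part (a) continues to hold for it.
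\end{remark}

\subsection{Optimality}

We call a null experiment \emph{simple} if $Q$ is fixed and finitely supported, generates a member of $\mathbf F_0$, and has a scalar $X_i$ on which units are paired by sorting, with ties broken by index. Simple experiments are regular. The following theorem requires validity only in these experiments, one at a time.

\begin{theorem}\label{t:lower}
Let $F\in\mathbf F_0$.
\begin{enumerate}[\rm(a)]
\item Let $\chi_n$ be tests with $\limsup_nE[\chi_n]\le\alpha$ in every simple null experiment. For every $t>0$, there is a regular sequence with $F_n\to F$ and $\sqrt n(\Delta(Q_n)-\Delta_0)\to t$ along which
\[ \limsup_nE[\chi_n]\le\Phi\big(t/\bar\nu(F)-z_{1-\alpha}\big)~. \]
\item Suppose that $\Xi$ is finite and that $F$ charges every point of $o_1(\Xi)\times o_0(\Xi)$. If an estimator satisfies $\hat\sigma_n^2\ge\nu^2-o_P(1)$ in every simple null experiment, then
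\[ \hat\sigma_n^2\ge\frac{F[V^2]-\frac12\Hl(F)}{p(F)^2}-o_P(1) \]
in every simple null experiment that generates $F$.
\end{enumerate}
\end{theorem}

Part (a) is a worst-case statement. Part (b) shows that, for standard errors of the Wald estimator, the loss is incurred in every simple experiment that generates $F$, and not only in the least favorable one. Combining the two theorems gives our main conclusion.

\begin{corollary}\label{c:mde}
Let $F\in\mathbf F_0$ and $1/2\le\beta<1$. The smallest $t>0$ for which some test that is valid along all regular null sequences has limiting power at least $\beta$ along all regular sequences with $F_n\to F$ and $\sqrt n(\Delta(Q_n)-\Delta_0)\to t$ is
\[ (z_{1-\alpha}+z_\beta)\,\bar\nu(F)~. \]
The test that rejects when $T_n>z_{1-\alpha}$ achieves this for every such $F$ and $\beta$.
\end{corollary}

\subsection{The Role of Noncompliers}

We first compare the bound with the two regression variances.

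\begin{theorem}\label{t:reg}
Let $F\in\mathbf F_0$.
\begin{enumerate}[\rm(a)]
\item $\bar\nu^2(F)\le\min\{\omega^2,\pfe\}$. Without recorded covariates, $\bar\nu^2(F)\ge\pfe/2$.
\item With perfect compliance, a binary outcome and no recorded covariates, $\bar\nu^2(F)=\min\{\omega^2,\pfe\}$.
\end{enumerate}
\end{theorem}

To see what noncompliers add, call a function $\psi(y,d,w)$ a \emph{marker} for $F$ if it has one of the forms
\[ g(w)~,\qquad(1-d)\,g(y,w)~,\qquad d\,g(y,w) \]
for a bounded measurable $g\ge0$, and if $F[\psi(Z^1)]=F[\psi(Z^0)]$. Every function of the first form is a marker. A function of the second form is a marker when the untreated outcomes it weights are produced only by never-takers, and the third form does the same for always-takers. Whether $\psi$ is a marker depends only on $F$. Write $m_\psi(\theta)=\theta[\psi\circ o_1]$.

\begin{theorem}\label{t:marker}
Let $G$ generate $F\in\mathbf F_0$.
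\begin{enumerate}[\rm(a)]
\item Let $\Pi$ be the projection in $L^2(G)$ onto the closed linear span of $\{m_\psi:\psi\text{ is a marker for }F\}$. Then
\[ \int(\Pi h)^2\,dG\le\Hl(F)\le H(G)~. \]
If $\Pi h=h$, then the test is asymptotically exact and $\bar\nu^2(F)=\nu^2-F[\phi_F^2]/p(F)^2$.
\item Let $\psi=(1-d)g(y,w)$ with $g\ge0$ bounded and measurable, whether or not $\psi$ is a marker. Then $\kappa=F[\psi(Z^0)-\psi(Z^1)]$ is nonnegative and, whenever the denominator is positive,
\begin{equation}\label{eq:closed}
\Hl(F)\ge\frac{\Big(\big|F[U^1\psi(Z^0)-U^0\psi(Z^1)]\big|-2\kappa\Big)_+^2}{F[\psi(Z^1)\psi(Z^0)]-F[\psi(Z^1)]^2}~.
\end{equation}
\end{enumerate}
\end{theorem}

When $\Pi h=h$, pair labels do at least as well as the Wald estimator with pairs of pairs. The condition concerns only the span of the functions $m_\psi$, so it does not require noncompliers to be common or their outcomes to predict $X_i$ accurately. In \eqref{eq:closed}, the term $F[\psi(Z^1)\psi(Z^0)]$ is computed entirely from pairs in which \emph{neither} unit is treated. These are the pairs that stand in for pairs of pairs.

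\section{Covariate Adjustment}\label{sec:adj}

The adjusted estimators of \cite{BGST} subtract a working model from each unit's transformed outcome. When the matching covariates are missing, the working model is a square-integrable function $m(W_i)$. Under the null hypothesis, the limiting variance in their Theorem 4.1 can then be written as
\[ \nu^2_{\rm adj}(m)=\frac{F\big[(V-m(W^1)+m(W^0))^2\big]-\frac12H(G)}{p(F)^2}~. \]
Two-stage least squares with pair fixed effects corresponds to a linear $m$. Their estimator of this variance again uses pairs of pairs.

\begin{theorem}\label{t:adj}
Let $Q$ generate $F\in\mathbf F_0$. Suppose that $E[f(X_i)\mid W_i]=0$ a.s.\ implies $f(X_i)=0$ a.s.\ for every square-integrable $f$. Then $\Hl(F)=H(G)$, the test is asymptotically exact, and $\bar\nu^2(F)\le\nu^2_{\rm adj}(m)$ for every $m$. If $X_i$ is a function of $W_i$, then
\[ p(F)^2\bar\nu^2(F)=E\big[\var[u_1(\xi_i)\mid W_i]+\var[u_0(\xi_i)\mid W_i]\big]+\tfrac12\var\big[E[\delta(\xi_i)\mid W_i]\big]~. \]
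\end{theorem}

The last display is the variance that \cite{BGST} obtain with correctly specified working models, so \eqref{eq:bound} reduces to the usual efficiency bound when nothing is hidden. The completeness condition holds, for example, if $W_i$ is a one-to-one transformation of $X_i$ plus independent Gaussian noise of any variance. The improvement over $\nu^2_{\rm adj}(m)$ can be arbitrarily large.

\begin{example}
Let $X_i$ be uniform on $\{0,1,2\}$, and let $B_i$ and $B_i'$ be fair coins. Take these variables and the compliance type to be mutually independent. For $\eta\in(0,1)$, let
\[ W_i=\tfrac12\big((X_i+B_i)\bmod3\big)~,\qquad Y_i(1)=Y_i(0)=(1-\eta)B_i+\eta B_i'~,\qquad\Delta_0=0~. \]
Then $h=0$. Each of $W^1$ and $W^0$ is independent of $V$, so no working model helps, and $\min_mp^2\nu^2_{\rm adj}(m)=((1-\eta)^2+\eta^2)/2$. But the within-pair difference in $B_i$ is an antisymmetric function of $(W^1,W^0)$, so $p^2\bar\nu^2=\eta^2/2$.
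\end{example}

\section{An Exact Illustration}\label{sec:ill}

Take a binary outcome, one-sided noncompliance, no recorded covariates and $\Delta_0=1/2$. For $\epsilon\in[0,1/2]$, define $Q^\epsilon$ as follows. With probability $1/(2-\epsilon)$, $X_i=1$; such a unit is a never-taker with $Y_i(1)=Y_i(0)=1$ with probability $\epsilon$, and is otherwise a complier with $(Y_i(1),Y_i(0))=(1,0)$. With the remaining probability, $X_i=2$ and the unit is a complier with $(Y_i(1),Y_i(0))=(0,0)$. Then $\Delta(Q^\epsilon)=1/2$. Let $F^\epsilon$ be the distribution that $Q^\epsilon$ generates.

\begin{theorem}\label{t:ex}
\begin{enumerate}[\rm(a)]
\item Under $Q^\epsilon$, $\omega^2\ge\pfe$ and $\nu^2/\pfe=(2+9\epsilon)/(4+8\epsilon)$.
\item $\bar\nu^2(F^0)=\pfe=1/4$. For every $\epsilon>0$, $\bar\nu^2(F^\epsilon)=\nu^2$, which tends to $1/8$ as $\epsilon\downarrow0$.
\item $F^\epsilon$ is a mixture of product distributions of $(Z^1,Z^0)$, under each of which $D^0=0$ and $V$ has mean zero.
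\item For every $\eta>0$, the set of $F\in\mathbf F_0$ with $\bar\nu^2(F)<(\frac12+\eta)\min\{\omega^2,\pfe\}$ is relatively open. It contains distributions that have the property in {\rm(c)} and satisfy the instrumental inequalities $F\{Y^1=y,D^1=0\}\le F\{Y^0=y\}$, $y\in\{0,1\}$, strictly.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (d) show that the factor of two in Theorem \ref{t:reg}(a) is sharp, and that it is not confined to exceptional distributions. Part (c) identifies the source of the gain: without the exclusion restriction, the same data could be explained with no heterogeneity at all, and $\pfe$ would be the true variance. Table \ref{tab} reports values computed from the formulas in the proof. With about five percent never-takers, the bound is lower than under perfect compliance, even though the first stage is weaker.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
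\toprule
$\epsilon$ & Share of never-takers & $\omega^2$ & $\pfe$ & $\bar\nu^2$ & $\nu^2$\\
\midrule
0    & 0     & 0.250 & 0.250 & 0.250 & 0.125\\
0.02 & 0.010 & 0.273 & 0.263 & 0.138 & 0.138\\
0.10 & 0.053 & 0.375 & 0.317 & 0.191 & 0.191\\
0.25 & 0.143 & 0.625 & 0.438 & 0.310 & 0.310\\
0.50 & 0.333 & 1.375 & 0.750 & 0.609 & 0.609\\
\bottomrule
\end{tabular}
\caption{Limiting variances under $Q^\epsilon$}\label{tab}
\end{table}

\section{Recommendations for Empirical Practice}\label{sec:recs}

Experimenters who cannot release their matching variables should release labels for pairs of pairs. Theorem \ref{t:lower} shows that what is otherwise lost cannot always be recovered by better statistical methods.

An analyst who has only pair labels can report the smaller of the two regression standard errors, with the HC1 correction in the fixed effects regression. For a binary outcome with perfect compliance and no covariates, this is optimal. With noncompliance, it is worth looking for outcome values that are about equally frequent among the untreated in the two arms, and using \eqref{eq:closed} or the program in Remark \ref{r:sdp} to reduce the standard error. Recorded covariates that are related to the matching variables are valuable even if they are very noisy.

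These conclusions are asymptotic. We have not studied the choice of $L_n$ or finite-sample performance, and rare noncompliers will presumably help only in samples that contain many pairs of them. The optimality result concerns bounded outcomes and one-sided alternatives with power at least one half.

\appendix
\section{Proofs of Main Results}

Throughout, $z=z_{1-\alpha}$, $\Gamma_G=\int\theta\otimes\theta\,dG(\theta)$, and $\mu_a(\theta)=\theta[u_a]$, so that $h=\mu_1-\mu_0$.

\subsection{Proof of Theorem \ref{t:upper}}
\begin{proof}
In all three parts, $\sqrt nF_n[V]$ converges to a finite limit $\ell$. This limit is $0$ in (a) and (c), and is $p(F)t$ in (b).

\emph{Step 1: the variance estimator.} Define the constants
\[ R_n=\min_{\phi\in\mathcal A_n}F_n[(V-\phi)^2]~,\qquad H_n=\min_G\{H(G)+L_nd(F_G,F_n)\}~. \]
By Lemma \ref{l:lln} and Assumption \ref{a:pairs}, $L_nd(\hat F_m,F_n)=o_P(1)$ for $m=m_n$ and for $m=n$. The functions $(V-\phi)^2$, $\phi\in\mathcal A_n$, have Lipschitz constant $O(L_n)$, and $|\hat H_n-H_n|\le L_nd(\hat F_n,F_n)$. Hence
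\begin{equation}\label{eq:s}
F_n[(V-\hat\phi)^2]=R_n+o_P(1)~,\qquad\hat s_n^2=R_n-\tfrac12H_n+o_P(1)~.
\end{equation}
Taking $G=G_n$ shows that $H_n\le H(G_n)\le4$. By \eqref{eq:RH}, $R_n\ge R(F_n)\ge H(G_n)$.

Now suppose that $F_n\to F$. A minimizer $G_n'$ in the definition of $H_n$ has $d(F_{G_n'},F_n)\le4/L_n$, and $H_n\ge\Hl(F_{G_n'})$. By lower semicontinuity, $\liminf_nH_n\ge\Hl(F)$. Next, $\phi_F$ can be approximated in $L^2(F)$ by Lipschitz functions bounded by 2. By exchangeability, replacing such a function by its antisymmetric part does not increase the error. Each of the resulting functions $\phi$ lies in $\mathcal A_n$ for large $n$ and satisfies $F_n[(V-\phi)^2]\to F[(V-\phi)^2]$. Thus $\limsup_nR_n\le R(F)$, and
\begin{equation}\label{eq:usc}
\limsup_n\,(R_n-\tfrac12H_n)\le R(F)-\tfrac12\Hl(F)~.
\end{equation}

\emph{Step 2: the numerator.} It suffices to prove the theorem along subsequences on which $R_n$, $H_n$, $H(G_n)$ and $E[\delta(\xi_i)^2]$ converge. Let $\gamma=u_1+u_0$ and
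\[ e_\phi(\xi,\xi')=\tfrac12(\gamma(\xi)-\gamma(\xi'))-\phi(w,w')~, \]
where $w$ and $w'$ are the covariates in $\xi$ and $\xi'$. Let $i_j<i_j'$ be the two units that make up $O_j$. Set $\sigma_j=1$ if $i_j$ is assigned to treatment and $\sigma_j=-1$ otherwise. Then
\begin{equation}\label{eq:dec}
(V-\phi)(O_j)=\tfrac12\big(\delta(\xi_{i_j})+\delta(\xi_{i_j'})\big)+\sigma_je_\phi(\xi_{i_j},\xi_{i_j'})~.
\end{equation}
Since $E[\delta(\xi_i)]=F_n[V]$, the summands are bounded, and $m_n=o(\sqrt n)$, we obtain
\[ \sqrt n\,\hat F_n[V-\hat\phi]=\ell+A_n+B_n+o_P(1)~, \]
where
\[ A_n=\frac1{2\sqrt n}\sum_{1\le i\le2n}\big(\delta(\xi_i)-F_n[V]\big)~,\qquad B_n=\frac1{\sqrt n}\sum_{m_n<j\le n}\sigma_je_{\hat\phi}(\xi_{i_j},\xi_{i_j'})~. \]
By Lindeberg's theorem, $A_n$ is asymptotically normal with mean zero and variance $\lim_nE[\delta(\xi_i)^2]/2$.

Condition on all profiles and matching covariates, the order of the pairs, and $\sigma_1,\dots,\sigma_{m_n}$. This fixes $A_n$ and $\hat\phi$, and leaves $B_n$ a sum of independent signs with coefficients of order $n^{-1/2}$. The function $e_{\hat\phi}^2$ is symmetric and has Lipschitz constant $O(L_n)$. By Lemma \ref{l:lln}, the conditional variance of $B_n$ is therefore $\Gamma_{G_n}[e_{\hat\phi}^2]+o_P(1)$. Under $\Gamma_{G_n}$, the symmetric function $(\delta(\xi)+\delta(\xi'))/2$ is orthogonal to the antisymmetric function $e_\phi$, so
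\[ F_n[(V-\phi)^2]=\tfrac12\big(E[\delta(\xi_i)^2]+H(G_n)\big)+\Gamma_{G_n}[e_\phi^2]~. \]
By \eqref{eq:s}, the conditional variance of $B_n$ converges in probability to the constant $\lim_n\{R_n-\frac12H(G_n)-\frac12E[\delta(\xi_i)^2]\}$. The conditional characteristic function of $B_n$, a product of cosines, then converges in probability to the corresponding normal one. It follows that
\[ \sqrt n\,\hat F_n[V-\hat\phi]\cd N(\ell,v^2)~,\qquad v^2=\lim_n\,(R_n-\tfrac12H(G_n))\ge\tfrac12\lim_nR_n>0~. \]

\emph{Step 3: conclusion.} Let $s^2=\lim_n(R_n-\frac12H_n)$, so that $s\ge v$. Then $T_n\cd N(\ell/s,v^2/s^2)$, which gives (a). For (b), let $\bar s=p(F)\bar\nu(F)$. By \eqref{eq:usc}, $v\le s\le\bar s$, and by hypothesis $\ell\ge z\bar s$. The limiting power is thus
\[ \Phi\Big(\frac{\ell-zs}{v}\Big)\ge\Phi\Big(\frac{\ell-z\bar s}{\bar s}\Big)=\Phi\big(t/\bar\nu(F)-z\big)~. \]
In (c), $F_n=F$, so $R_n\ge R(F)$ and $H_n\le\Hl(F)$. Step 1 then gives $R_n\to R(F)$ and $H_n\to\Hl(F)$.
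\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
\begin{proof}
(a) We first bound the power near each of the distributions $G^r$ in Lemma \ref{l:approx}, and then let $r\to\infty$.

\emph{Step 1: a Gaussian limit.} Fix a large $r$. In Steps 1 and 2, write $F$ for $F_{G^r}$, $p$ for $p(F_{G^r})$, and $s^2=R(F_{G^r})-H(G^r)/2$, which is positive by \eqref{eq:RH}. Let $G^r$ put mass $w_k>0$ on $\theta^k$, $1\le k\le K$, and write $F^k=F_{\theta^k}$. For $\beta\in\mathbf R^K$ with $\sum_k\beta_k=0$, consider the experiment in which $P\{X_i=k\}=w_k+\beta_k/\sqrt n$, $\xi_i\sim\theta^k$ given $X_i=k$, and pairs are formed by sorting. For $\beta=0$ this is a simple null experiment. In the notation of Lemma \ref{l:tilt},
\[ E_\beta[\chi_n]=\tilde E[\chi_n\tau_\beta(S_n)]+o(1)~. \]

Let $\mathbb G_n$ be $\sqrt n$ times the difference between the empirical distribution of the pure pairs and $F$. It is a finite-dimensional vector. Under the reference law, $(\mathbb G_n,S_n)$ converges in distribution to a centered Gaussian vector $(\mathbb G,S)$ with
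\begin{equation}\label{eq:G}
\mathbb G=\sum_kS_kF^k+\mathbb G^\circ~,\qquad\var[\mathbb G^\circ[f]]=\var_F[f]-\var_w[F^k[f]]~.
\end{equation}
Here $\mathbb G^\circ$ is independent of $S$, and $\var_w$ is the variance over $k$ with weights $w_k$.

Still under the reference law, condition on $b$, on the observations from all pairs, and on their order. This fixes $\chi_n$ and $\mathbb G_n$. The strata of the pure pairs remain independent, and a pair with observation $o$ comes from stratum $k$ with probability $w_kF^k\{o\}/F\{o\}$. The conditional mean of $S_n$ is therefore $B\mathbb G_n+o_P(1)$ for a fixed matrix $B$. Its conditional covariance matrix converges in probability to a constant by the law of large numbers. By Lindeberg's theorem, the conditional law of $S_n-B\mathbb G_n$ converges in probability to a fixed Gaussian law.

Consequently, every subsequence has a further subsequence along which $(\chi_n,\mathbb G_n,S_n)\cd(\chi,\mathbb G,S)$, with $S-B\mathbb G$ independent of $(\chi,\mathbb G)$. Let $\bar\chi(\mathbb G)=E[\chi\mid\mathbb G]$, which also equals $E[\chi\mid\mathbb G,S]$. Since $\tau_\beta$ is bounded and continuous, for every $\beta$,
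\[ E_\beta[\chi_n]\to E[\bar\chi(\mathbb G)\tau_\beta(S)]~. \]
(This is the device behind the asymptotic representation theorem for tests; see \citealp[Chapter 15]{vdV}.) Reweighting by $\tau_\beta$ gives $S$ mean $\beta$, halves its covariance matrix, and does not affect $\mathbb G^\circ$. By \eqref{eq:G}, the limit above is the rejection probability of the test $\bar\chi$ when $\mathbb G\sim N(\mu_\beta,\Sigma)$, where
\[ \mu_\beta=\sum_k\beta_kF^k~,\qquad\Sigma(f,f')=\cov_F[f,f']-\tfrac12\cov_w\big[F^k[f],F^k[f']\big]~. \]
This test has size at most $\alpha$ at $\beta=0$.

\emph{Step 2: the least favorable direction.} Let $f^*=V-\phi_F$, so that $F^k[f^*]=h(\theta^k)$ and $\Sigma(f^*,f^*)=s^2$. Suppose that $\mu_\beta[f]=0$ for every $\beta$. Then $F^k[f]$ does not depend on $k$, and by Lemma \ref{l:null}, $f$ is a constant plus a member of $\mathcal A$. Since $\phi_F$ is a projection, $\Sigma(f^*,f)=\cov_F[f^*,f]=0$. The linear functional $\Sigma(f^*,\cdot)$ thus vanishes on the annihilator of the finite-dimensional space $\{\mu_\beta\}$, and so belongs to that space. Choose $\beta$ with
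\[ \mu_\beta=\frac{tp}{s^2}\,\Sigma(f^*,\cdot)~. \]
In the corresponding experiments, $\sqrt nF_n[V]=\mu_\beta[V]=\mu_\beta[f^*]=tp$, so $\sqrt n(\Delta(Q_n)-\Delta_0)\to t$. By the Neyman--Pearson lemma, the most powerful test of $N(0,\Sigma)$ against $N(\mu_\beta,\Sigma)$ rejects for large $\mathbb G[f^*]$ and has power $\Phi(tp/s-z)$. Hence $\limsup_nE_\beta[\chi_n]\le\Phi(tp/s-z)$.

\emph{Step 3: a diagonal sequence.} Let $F$ again denote the distribution in the theorem. Write $K_r$, $p_r$, $s_r$, $Q_n^r$ and $F_n^r$ for the objects just constructed. At most $K_r-1$ pairs are mixed, so $\rho_n\le K_r/n$. Also $F^r_n\ge F_{G^r}/2$ for large $n$, which gives $R(F_n^r)\ge R(F_{G^r})/2$. Choose $r_n\to\infty$ so slowly that, with $r=r_n$, each of
\[ \frac{L_nK_r}{n}~,\quad d(F_n^r,F_{G^r})~,\quad\big|\sqrt n(\Delta(Q_n^r)-\Delta_0)-t\big|~,\quad E_{Q_n^r}[\chi_n]-\Phi(tp_r/s_r-z) \]
is at most $1/r$ and the bound on $R(F_n^r)$ holds. By Lemma \ref{l:approx}, the sequence $Q_n^{r_n}$ is regular, $F_n^{r_n}\to F$, and $\liminf_rs_r/p_r\ge\bar\nu(F)$. This proves (a).

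(b) Apply Lemma \ref{l:tilt} with $\beta=0$ to any simple null experiment that generates $F$. Since $\tau_0$ is bounded, continuous and strictly positive, the law of the data is mutually contiguous with its law under the reference measure.

Under the reference measure and given $b$, the data consist of $n-|b|$ i.i.d.\ draws from $F$ and $|b|<K$ further independent draws placed at random positions. Because $F$ charges every point, these further draws have bounded densities $q_1,\dots,q_{|b|}$ with respect to $F$. The density of the data with respect to $F^{\otimes n}$ is then the average of $\prod_lq_l(O_{j_l})$ over all tuples of distinct positions. It has mean one and variance $O(1/n)$.

Every simple null experiment that generates $F$ is therefore mutually contiguous with $F^{\otimes n}$, and hence with every other such experiment. By Carath\'eodory's theorem applied to $\int\theta\theta'\,dG$, one of these experiments has $H(G)=\Hl(F)$. The claimed inequality holds there by hypothesis, and contiguity carries it to the others.
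\end{proof}

\subsection{Proof of Theorem \ref{t:reg}}
\begin{proof}
(a) Let $G$ generate $F$, and let $c=\cov_F[U^1,U^0]=\cov_G[\mu_1,\mu_0]$. Since $h$ has mean zero,
\[ H(G)=\var_G[\mu_1+\mu_0]-4c\ge\max\{0,-4c\}~. \]
Together with $R(F)\le F[V^2]$ and \eqref{eq:three}, this gives the upper bound. The lower bound follows from \eqref{eq:RH}.

(b) Here $F$ is determined by $q_a=F[Y^a]$ and $c$, and $q_1-q_0=\Delta_0$. We must find $G$ with $H(G)=\max\{0,-4c\}$. Suppose that $c\ge0$, and let $\underline q=\min\{q_1,q_0\}$ and $\bar q=\max\{q_1,q_0\}$. Since $F[Y^1Y^0]\le\underline q$, we have $c\le\underline q(1-\bar q)$. There is therefore a variable $\zeta\in[-\underline q,1-\bar q]$ with mean zero and variance $c$. Given $\zeta$, let $\theta$ describe compliers whose $Y(a)$ are independent Bernoulli variables with means $q_a+\zeta$. The resulting $G$ generates $F$ and has $h=0$. If $c<0$, apply the same construction to $(Y^1,1-Y^0)$. Then $\var[\zeta]=-c$ and $h=2\zeta$, so $H(G)=-4c$.
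\end{proof}

\subsection{Proof of Theorem \ref{t:marker}}
\begin{proof}
Write $m'_\psi(\theta)=\theta[\psi\circ o_0]$. For the three forms of $\psi$, the difference $\psi(o_0(\xi_i))-\psi(o_1(\xi_i))$ equals
\[ 0~,\qquad C_i\,g(Y_i(0),W_i)~,\qquad-C_i\,g(Y_i(1),W_i)~, \]
respectively. In each case, $m'_\psi-m_\psi$ has the same sign for all $\theta$. Let $G'$ be any distribution that generates $F$.

(a) If $\psi$ is a marker, then $m'_\psi-m_\psi$ integrates to zero under $G'$, and so vanishes $G'$-a.s. The same is then true for any linear combination $\psi$ of markers. Since $Z^1$ and $Z^0$ are independent under each $F_\theta$,
\[ H(G')\ge\int(2hm_\psi-m_\psi^2)\,dG'=F\big[2U^1\psi(Z^0)-2U^0\psi(Z^1)-\psi(Z^1)\psi(Z^0)\big]~. \]
The right-hand side does not depend on $G'$, so it equals $\int(2hm_\psi-m_\psi^2)\,dG$. Its supremum over $\psi$ is $\int(\Pi h)^2\,dG$. The remaining claims follow from Theorem \ref{t:upper}(c) and $R(F)=F[V^2]-F[\phi_F^2]$.

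(b) Now $m'_\psi\ge m_\psi\ge0$ and $\int(m'_\psi-m_\psi)\,dG'=\kappa$. We have
\[ \int hm_\psi\,dG'=F[U^1\psi(Z^0)-U^0\psi(Z^1)]-\int\mu_1(m'_\psi-m_\psi)\,dG'~, \]
and the last integral is at most $2\kappa$ in absolute value. Since $h$ has mean zero, the Cauchy--Schwarz inequality gives $(\int hm_\psi\,dG')^2\le H(G')\var_{G'}[m_\psi]$. Finally,
\[ \var_{G'}[m_\psi]\le\int m_\psi m'_\psi\,dG'-\Big(\int m_\psi\,dG'\Big)^2~, \]
and the right-hand side is the denominator in \eqref{eq:closed}.
\end{proof}

\subsection{Proof of Theorem \ref{t:adj}}
\begin{proof}
The residual $(h-\Pi h)(\theta_i)$ is a square-integrable function of $X_i$. It is orthogonal to $E[g(W_i)\mid X_i]$ for every bounded $g$, so its conditional mean given $W_i$ is zero. By completeness it vanishes, and Theorem \ref{t:marker}(a) gives $\Hl(F)=H(G)$ and exactness. The comparison with $\nu^2_{\rm adj}(m)$ holds because $m(w)-m(w')$ belongs to $\mathcal A$.

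If $X_i$ is a function of $W_i$, let $\bar u_a(w)=E[u_a(\xi_i)\mid W_i=w]$ and $\bar\delta=\bar u_1-\bar u_0$. Then $E_F[V\mid W^1,W^0]=\bar u_1(W^1)-\bar u_0(W^0)$. The symmetric part of this function is $(\bar\delta(W^1)+\bar\delta(W^0))/2$, which has second moment $(\var[\bar\delta(W_i)]+H(G))/2$. Adding $E_F[\var_F[V\mid W^1,W^0]]$ gives $R(F)$, and subtracting $H(G)/2$ gives the stated expression.
\end{proof}

\subsection{Proof of Theorem \ref{t:ex}}
\begin{proof}
Under $F^\epsilon$, the observation $(Y^1,D^1;Y^0)$ takes the following five values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Cell & 1 & 2 & 3 & 4 & 5\\
$(Y^1,D^1;Y^0)$ & $(1,0;1)$ & $(1,0;0)$ & $(1,1;1)$ & $(1,1;0)$ & $(0,1;0)$\\
\midrule
$(2-\epsilon)\times$ probability & $\epsilon^2$ & $\epsilon(1-\epsilon)$ & $\epsilon(1-\epsilon)$ & $(1-\epsilon)^2$ & $1-\epsilon$\\
$V$ & $0$ & $1$ & $-1/2$ & $1/2$ & $-1/2$\\
\bottomrule
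\end{tabular}
\end{center}

(a) The pair $(\mu_1,\mu_0)$ equals $((1+\epsilon)/2,\epsilon)$ when $X_i=1$ and $(-1/2,0)$ when $X_i=2$. Direct calculation gives $p=2(1-\epsilon)/(2-\epsilon)$, $H(G)=(1-\epsilon)/4$ and
\[ \pfe=\frac{(1+2\epsilon)(2-\epsilon)}{8(1-\epsilon)}~,\qquad\omega^2=\pfe+\frac{\epsilon(2+\epsilon)}{4(1-\epsilon)}~,\qquad\nu^2=\frac{(2+9\epsilon)(2-\epsilon)}{32(1-\epsilon)}~. \]

(b) The value at $\epsilon=0$ follows from Theorem \ref{t:reg}(b). For $\epsilon>0$, the function $\psi=(1-d)y$ is a marker, with $m_\psi(\theta_i)=\epsilon I\{X_i=1\}$. Together with the constant marker, it spans $L^2(G)$. Theorem \ref{t:marker}(a) therefore applies with $\Pi h=h$.

(c) Split the unnormalized mass in the table into three parts. The first is cell 1. The second takes mass $\epsilon(1-\epsilon)$ from each of cells 3 and 4. The third consists of cell 2, the remaining mass $(1-\epsilon)(1-2\epsilon)$ of cell 4, and cell 5. In each part, $Z^1$ or $Z^0$ is constant, so after normalization it is a product distribution. In each part, $V$ has mean zero.

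(d) Without recorded covariates, $R$, $p$, $\omega^2$ and $\pfe$ are continuous on $\mathbf F_0$, and $\Hl$ is lower semicontinuous. The set is therefore relatively open. By (a) and (b), it contains $F^\epsilon$ for small $\epsilon>0$. Let $\theta^\circ$ charge every profile and satisfy $h(\theta^\circ)=0$. For small $\lambda>0$, the mixture $(1-\lambda)F^\epsilon+\lambda F_{\theta^\circ}$ lies in the set and retains the property in (c). The slack in the instrumental inequality at $y$ is the probability of being a complier with $Y(0)=y$, which is positive under this mixture.
\end{proof}

\subsection{Auxiliary Results}

\begin{lemma}\label{l:lln}
Suppose Assumptions \ref{a:Q}--\ref{a:A} hold. Let $\hat\Gamma_m$ be the empirical distribution, over the first $m$ pairs in the random order, of the profiles of the assigned unit and its partner. There are constants $C,c>0$, depending only on $k_w$, such that for $1\le m\le n$,
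\[ E[d(\hat F_m,F_n)]\le E[d(\hat\Gamma_m,\Gamma_{G_n})]\le\rho_n+Cm^{-c}~. \]
\end{lemma}
\begin{proof}
The first inequality holds because $o_1$ and $o_0$ are 1-Lipschitz. For the second, let $q=2(4+k_w)$ and partition $\Xi^2$ into at most $(2/\eta)^q$ cells of diameter at most $\eta\le1$. Suppose that a random probability measure $\Lambda$ on $\Xi^2$ gives each cell a mass with variance at most $1/m$. Then
\[ E[d(\Lambda,E[\Lambda])]\le2\eta+(2/\eta)^qm^{-1/2}~, \]
and a suitable $\eta$ makes this $O(m^{-c})$. We use this bound three times.

First, given all pairs, $\hat\Gamma_m$ is a sample without replacement from $\hat\Gamma_n$. Second, given the matching covariates and assignments, $\hat\Gamma_n$ is an average of $n$ independent point masses. Its conditional mean is the average over pairs of $\theta\otimes\theta'$, where $\theta$ and $\theta'$ belong to the assigned unit and its partner. Since
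\[ d\big(\theta\otimes\theta',\tfrac12(\theta\otimes\theta+\theta'\otimes\theta')\big)\le d(\theta,\theta')~, \]
this conditional mean is within expected distance $\rho_n$ of $\frac1{2n}\sum_i\theta_i\otimes\theta_i$. Third, the last measure is an i.i.d.\ average with mean $\Gamma_{G_n}$.
\end{proof}

For a finite set of profiles $\Xi_r$, call $G$ \emph{rich} if it is a finitely supported distribution over distributions on $\Xi_r$ and charges $\frac12(1_\xi+1_{\xi'})$ for all $\xi,\xi'\in\Xi_r$. Here $1_\xi$ is the point mass at $\xi$, and $\xi=\xi'$ is allowed.

\begin{lemma}\label{l:approx}
Let $F\in\mathbf F_0$. For large $r$, there are finite sets $\Xi_r=\mathcal Y_r^2\times\mathcal C\times\mathcal W_r\subseteq\Xi$ and rich distributions $G^r$ such that
\[ F_{G^r}\in\mathbf F_0~,\qquad F_{G^r}\to F~,\qquad H(G^r)\to\Hl(F)~,\qquad\liminf_rR(F_{G^r})\ge R(F)~. \]
\end{lemma}
\begin{proof}
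Let $G$ attain $\Hl(F)$. Let $\mathcal Y_r\supseteq\{0,1\}$ and $\mathcal W_r$ be finite $1/r$-nets of $\mathcal Y$ and $\mathcal W$. Round $Y(1)$, $Y(0)$ and $W$ to these nets, and let $G^\circ$ be the resulting image of $G$. Rounding moves $O$ by at most $1/r$, and $V$ and $h$ by at most $2/r$. An antisymmetric function of the rounded covariates is an antisymmetric function of the original ones, so $R(F_{G^\circ})^{1/2}\ge R(F)^{1/2}-2/r$. By Carath\'eodory's theorem, we may take $G^\circ$ to be finitely supported without changing $\Gamma_{G^\circ}$, which determines $F_{G^\circ}$ and $H(G^\circ)$.

The set $\Xi_r$ contains compliers with $\delta=1-\Delta_0>0$ and with $\delta=-1-\Delta_0<0$. As $G'$ ranges over rich distributions, $F_{G'}[V]$ therefore takes every value strictly between these two numbers. Since $|F_{G^\circ}[V]|\le2/r$, for large $r$ we can choose a rich $G'$ so that
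\[ G^r=(1-r^{-1/2})G^\circ+r^{-1/2}G' \]
has $F_{G^r}[V]=0$. The claims follow because $R(F_{G^r})\ge(1-r^{-1/2})R(F_{G^\circ})$.
\end{proof}

\begin{lemma}\label{l:null}
Let $G$ be rich on $\Xi_r=\mathcal Y_r^2\times\mathcal C\times\mathcal W_r$, and let $f$ be a function on $o_1(\Xi_r)\times o_0(\Xi_r)$. If $F_\theta[f]$ is constant on the support of $G$, then $f$ is a constant plus an antisymmetric function of $(W^1,W^0)$.
\end{lemma}
\begin{proof}
Subtract the constant. Taking $\theta=1_\xi$, $\theta=1_{\xi'}$ and $\theta=\frac12(1_\xi+1_{\xi'})$ gives
\begin{equation}\label{eq:swap}
f(o_1(\xi),o_0(\xi'))=-f(o_1(\xi'),o_0(\xi))\qquad\text{for all }\xi,\xi'\in\Xi_r~.
\end{equation}
If both profiles are compliers, the two outcomes on the left can be varied without changing the right-hand side. On $\{D^1=1,D^0=0\}$, the function $f$ thus equals some $\phi(W^1,W^0)$, and \eqref{eq:swap} shows that $\phi$ is antisymmetric. Any other point can be written as $(o_1(\xi),o_0(\xi'))$, where $\xi$ is a complier or never-taker and $\xi'$ is a complier or always-taker. The argument on the right of \eqref{eq:swap} then lies in $\{D^1=1,D^0=0\}$, so $f=-\phi(W^0,W^1)=\phi(W^1,W^0)$ at that point too.
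\end{proof}

For the last lemma, let $P\{X_i=k\}=w_k+\beta_k/\sqrt n$ for $1\le k\le K$, where $w_k>0$ and $\sum_k\beta_k=0$. Let $\xi_i\sim\theta^k$ given $X_i=k$, and form pairs by sorting. Call a pair \emph{pure} if its units come from the same stratum and \emph{mixed} otherwise. Let $N_k$ be the number of units and $n_k$ the number of pure pairs in stratum $k$. Let $b_k\in\{0,1\}$ be the parity of $N_1+\dots+N_k$, with $b_0=b_K=0$, and let $|b|=\sum_kb_k$. The \emph{augmented data} consist of $b$, the pure pairs in random order together with their strata, and the mixed pairs. The analyst's data are obtained by dropping the strata and shuffling all the pairs.

Define a \emph{reference law} for the augmented data, with expectation $\tilde E$, as follows. The vector $(b_1,\dots,b_{K-1})$ is uniform on $\{0,1\}^{K-1}$. Given $b$, there are $n-|b|$ i.i.d.\ pure pairs, each from stratum $k$ with probability $w_k$ and then distributed as $F_{\theta^k}$. For each $k$ with $b_k=1$, there is one independent mixed pair, with one unit from each of strata $k$ and $k+1$, assigned by a fair coin. Finally, let
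\[ S_n=n^{-1/2}\big(n_k-(n-|b|)w_k\big)_{1\le k\le K}~,\qquad\Omega=\mathrm{diag}(w)-ww'~,\qquad\|x\|^2=\sum_kx_k^2/w_k~. \]

\begin{lemma}\label{l:tilt}
Uniformly over $[0,1]$-valued functions $\chi$ of the augmented data,
\[ E_\beta[\chi]=\tilde E[\chi\,\tau_\beta(S_n)]+o(1)~,\qquad\text{where}\quad\tau_\beta(x)=2^{(K-1)/2}\exp\big(\tfrac12\|x\|^2-\|x-\beta\|^2\big)~. \]
The function $\tau_\beta$ is bounded and is the density of $N(\beta,\Omega/2)$ with respect to $N(0,\Omega)$.
\end{lemma}
\begin{proof}
The last claim is a direct calculation on the hyperplane $\sum_kx_k=0$. Under both laws, all $n_k$ are positive with probability tending to one. On this event, sorting produces one mixed pair between strata $k$ and $k+1$ exactly when $b_k=1$, and $N_k=2n_k+b_{k-1}+b_k$. Given $b$ and $(n_k)$, the rest of the augmented data has the same distribution under the two laws. The likelihood ratio is therefore
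\[ \Lambda_n=\frac{\mathrm{Mult}_{2n,\,w+\beta/\sqrt n}\{(2n_k+b_{k-1}+b_k)_k\}}{2^{-(K-1)}\,\mathrm{Mult}_{n-|b|,\,w}\{(n_k)_k\}}~. \]
By Stirling's formula, uniformly over $w'=w+O(M^{-1/2})$ and over count vectors $x=Mw+O(\sqrt M)$,
\[ \mathrm{Mult}_{M,w'}\{x\}=(1+o(1))\,(2\pi M)^{-(K-1)/2}\Big(\prod_kw_k\Big)^{-1/2}\exp\Big(-\frac{\|x-Mw'\|^2}{2M}\Big)~. \]
In the numerator of $\Lambda_n$, $M=2n$ and $x-Mw'=2\sqrt n(S_n-\beta)+O(1)$. In the denominator, $M=n+O(1)$ and $x-Mw=\sqrt nS_n$. Under the reference law $S_n\cd N(0,\Omega)$, so $\Lambda_n=\tau_\beta(S_n)+o_P(1)$.

Since $\tau_\beta$ is bounded and $\Lambda_n\ge0$, it follows that $\tilde E[(\tau_\beta(S_n)-\Lambda_n)_+]\to0$. Also $\tilde E[\Lambda_n]\le1$ and $\tilde E[\tau_\beta(S_n)]\to1$. Hence $\tilde E[|\Lambda_n-\tau_\beta(S_n)|]\to0$, and the singular part $1-\tilde E[\Lambda_n]$ tends to zero as well.
\end{proof}

\end{document}
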